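# Profiling the Pareto Front in Diffusive Time: Mixing of Multi-Objective Langevin Dynamics for Smooth Strongly Convex Objectives

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-objective Langevin dynamics (MOO-LD) adds Gaussian noise of temperature α to multiple gradient descent in order to explore the Pareto set. Liu, Tong and Liu proved that, for smooth strongly convex objectives, the resulting diffusion becomes nearly Pareto stationary. Their guarantee does not say how long the exploration takes, or whether every part of the Pareto set keeps some mass as α → 0. We answer both questions. For every smooth strongly convex problem with more than one Pareto point, MOO-LD mixes in total variation in time Θ(1/α) as α → 0. Every fixed ball around a Pareto point has stationary mass bounded away from zero in this limit. The results hold for any number of objectives, need no regularity of the Pareto set, and are uniform over step sizes up to the inverse smoothness constant, including the diffusion limit. For a fixed condition number and number of objectives, the constant in the mixing bound is exp(O(d log d)) in dimension d. An example shows that exp(Ω(d)) is unavoidable for the diffusion.

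## 1 Introduction

When several objectives conflict, a user wants to see the available trade-offs before choosing one. Multiple gradient descent (MGD) [5, 6] returns a single trade-off per run. To obtain many, Liu, Tong and Liu [15] combined the MGD direction with two sampling methods, giving MOO-SVGD and MOO-LD. This paper concerns MOO-LD.

A method that profiles the Pareto front has to approach the Pareto set and then spread over it. Theorem 3.4 of [15] addresses the first task. For strongly convex objectives with bounded second and third derivatives, it bounds the mean and an exponential moment of the squared MGD direction. Such bounds would also hold for a process frozen at one Pareto point. For the second task, Theorem 3.3 of [15] shows that the KL divergence to a stationary law decreases, but supplies no rate for that divergence.

A rate is hard to obtain with standard tools. The drift is in general not a gradient and need not be Lipschitz [18]. The stationary law has no known formula. The Pareto set can be nonconvex and singular even for quadratic objectives [16].

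We prove the following for smooth strongly convex objectives, and more generally under a Polyak–Łojasiewicz (PL) condition on their weighted sums (Assumption 1).

- **Mixing.** If the Pareto set has diameter $D>0$, the low-temperature mixing time has order $D^2/\alpha$. The constants depend only on the dimension and the condition number (Theorem 3.1).
- **Concentration.** The stationary bounds of [15, Theorem 3.4] hold with better constants, without third derivatives, and for the discrete algorithm (Theorem 3.2).
- **Coverage.** Every Pareto point receives mass, so sufficiently many runs at low temperature approximate the whole Pareto set in Hausdorff distance (Theorem 3.3).

The proof uses the fact that an MGD step decreases all weighted sums of the objectives at once. This forces suitable differences of objectives to move almost like Brownian motions. We couple two runs in these coordinates. If the runs remain far apart, their separation yields one more coordinate, and this can happen only boundedly many times.

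## 2 Background

**Multi-objective optimization.** Let $f_1,\dots,f_m:\mathbb R^d\to\mathbb R$ be differentiable. A point is Pareto optimal if no other point is at least as good in all objectives and better in one. These points form the Pareto set $\mathcal P$, whose image under $(f_1,\dots,f_m)$ is the Pareto front. For $\lambda$ in the probability simplex, write $F_\lambda=\sum_i\lambda_if_i$.

**Multiple gradient descent.** Let $g^*(x)$ be the point of least norm in $\operatorname{conv}\{\nabla f_i(x)\}$, and let $G^*=\|g^*\|^2$. The optimality condition for this projection is

$$\langle\nabla F_\lambda(x),g^*(x)\rangle\ge G^*(x)\qquad\text{for every }\lambda. \tag{1}$$

**MOO-LD.** With temperature $\alpha>0$, step size $\eta>0$ and independent standard Gaussian vectors $\xi_t$, the algorithm is

$$x_{t+\eta}=x_t-\eta g^*(x_t)+\sqrt{2\alpha\eta}\,\xi_t,\qquad t\in\mathbb T=\{0,\eta,2\eta,\dots\}. \tag{2}$$

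By $\eta=0$ we mean the diffusion analyzed in [15],

$$dx_t=-g^*(x_t)\,dt+\sqrt{2\alpha}\,dW_t,\qquad t\in\mathbb T=[0,\infty). \tag{3}$$

We write $\rho_t$ for the law of $x_t$ and $K_t(x,\cdot)$ for the transition kernel. The ball $B(p,r)$ is closed, and the total variation distance $\mathrm{TV}$ takes values in $[0,1]$.

## 3 Profiling the Pareto Front with MOO-LD

**Assumption 1.** Each $\nabla f_i$ is $L$-Lipschitz. There is $\mu>0$ such that every $F_\lambda$ has a unique minimizer and satisfies $\|\nabla F_\lambda\|^2\ge2\mu(F_\lambda-\min F_\lambda)$. The step size satisfies $0\le\eta\le1/L$.

The conditions on the objectives hold whenever the $f_i$ are $L$-smooth and $\mu$-strongly convex. This includes the setting of [15], whose constants are $c_1=2\mu$ and $c_2=2L$. Under Assumption 1, $\mathcal P$ is compact (Lemma A.1). Set

$$\kappa=L/\mu,\qquad D=\operatorname{diam}\mathcal P,\qquad n=\min\{m,d+1\},\qquad u(x)=\min_\lambda\big(F_\lambda(x)-\min F_\lambda\big).$$

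For convex objectives, the minimax theorem identifies $u$ with the merit function of [19]. It vanishes on $\mathcal P$ and satisfies $\frac\mu2\operatorname{dist}(\cdot,\mathcal P)^2\le u$ and $2\mu u\le G^*\le2Lu$. All proofs are in the appendices.

### 3.1 Convergence to the stationary law

**Theorem 3.1.** *Under Assumption 1, for every $\alpha>0$, MOO-LD has a unique stationary law $\rho^*$. There is a universal constant $C$ such that the following holds with*

$$\tau=\exp\!\big(C\kappa^2nd\log(2\kappa d)\big)\Big(\frac1L+\frac{D^2}{\alpha}\Big).$$

1. *For all $s,t\in\mathbb T$,*
$$\mathrm{TV}(\rho_{s+t},\rho^*)\le\Big(2+e^{-\mu s}\,\frac{\mathbb Eu(x_0)}{\kappa\alpha d}\Big)e^{-t/\tau}.$$

2. *The mixing time $t_{\rm mix}=\inf\{t\in\mathbb T:\sup_{x\in\mathcal P}\mathrm{TV}(K_t(x,\cdot),\rho^*)\le\frac14\}$ satisfies*
$$\frac{D^2}{32\kappa d\,\alpha}\le t_{\rm mix}\le4\tau .$$

Thus the order $1/\alpha$ is exact for each problem with $D>0$. Starting away from $\mathcal P$ costs only a logarithmic burn-in. With $\eta=1/L$, the algorithm mixes in $O_{\kappa,d}(1+LD^2/\alpha)$ iterations, however many objectives there are. The geometry of $\mathcal P$ enters only through its diameter.

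### 3.2 Concentration and coverage

**Theorem 3.2.** *Under Assumption 1, the following holds.*

1. *The stationary law satisfies*
$$\mathbb E_{\rho^*}G^*\le\frac{\alpha Ld}{1-L\eta/2},\qquad \mathbb E_{\rho^*}\exp\Big(\frac{G^*}{8\kappa L\alpha}\Big)\le\mathbb E_{\rho^*}\exp\Big(\frac{u}{4\kappa\alpha}\Big)\le e^d .$$

2. *For all $t\in\mathbb T$,*
$$\mathbb Eu(x_t)\le e^{-\mu t}\,\mathbb Eu(x_0)+\kappa\alpha d,\qquad \log\mathbb Ee^{u(x_t)/(4\kappa\alpha)}\le e^{-\mu t/2}\log\mathbb Ee^{u(x_0)/(4\kappa\alpha)}+d .$$

The first bound is an equality when every $f_i$ equals $\frac L2\|x\|^2$. For the diffusion, the stationary bounds derived in [15] are at least $8\kappa\alpha Ld$ for the mean and $3e^{4d}$ for the same exponential moment, and they grow with the third derivatives. Claim 2 is stated for $u$; converting it to $G^*$ costs a factor $\kappa$ on the initial value.

**Theorem 3.3.** *Under Assumption 1, let $r\ge\sqrt{8\kappa\alpha d/\mu}$ and put $c(r)=\big(\frac{r}{4\kappa(D+r)}\big)^{26\kappa d}$.*

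1. *For every $p\in\mathcal P$ we have $\rho^*(B(p,r))\ge c(r)$. Every weak limit point of $\rho^*$ as $\alpha\to0$ has support exactly $\mathcal P$.*

2. *Let $S$ be the set of outputs of $N$ independent runs at a time $t$ with $\mathrm{TV}(\rho_t,\rho^*)\le\delta/N$. The Hausdorff distance between $S$ and $\mathcal P$ is at most $3r$, except with probability at most*
$$\delta+c(r)^{-1}e^{-Nc(r)}+Ne^{\,d-\mu r^2/(\kappa\alpha)}.$$

For a given resolution $r$, one first chooses $N$, then $\alpha$, and finally the running time from Theorem 3.1. The objectives are locally Lipschitz, so this also approximates the Pareto front. We do not claim that $\rho^*$ is close to uniform on $\mathcal P$.

## 4 Related Works

**Gradient-based multi-objective optimization.** MGD goes back to Fliege and Svaiter [6] and Désidéri [5]. Recent work on its stochastic versions, such as [3], gives rates for Pareto stationarity. The closest work to ours is [15], from which we take the algorithm. We also borrow its device of freezing the optimal weights in a Lyapunov function, and apply it to $u$ in place of $G^*$. We know of no earlier mixing-time bound for MOO-LD on general strongly convex problems. Pareto sets of such problems are smooth simplices under a rank condition [9]. We make no such assumption.

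**Langevin dynamics with non-isolated minimizers.** Gong, He and Shen [7] obtain convergence in time $\tilde O(1/\alpha)$ for gradient Langevin dynamics under a local PL condition. In their setting the minimizers form a compact $C^2$ manifold without boundary. Singular sets of minimizers are studied by Larsson [12] and by Wang and Zhu [20]. These works use the explicit Gibbs measure. Proposition 5.1 shows that, on singular Pareto sets, the order $1/\alpha$ can fail for gradient dynamics.

**Noisy iterations and coupling.** Altschuler and Talwar [1] prove mixing bounds quadratic in the diameter for nonexpansive noisy iterations on a convex set. Extensions beyond that case include [2, 4]. Our argument does not compare the drift at two different points. Coordinates that are insensitive to a strong drift also underlie diffusion limits on smooth manifolds of minimizers [13], and coupling diffusions through their noise is classical [14]. The change-of-measure arguments in Lemmas A.2 and A.3 are standard in form. The last step of the proof of Theorem 3.1 is the argument of Hairer and Mattingly [8]. The new ingredient is the induction in Lemmas A.4–A.6.

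## 5 Examples

One could instead sample near $\mathcal P$ by running ordinary Langevin dynamics on a merit function such as $u$ or $G^*$. This can be slower by an arbitrarily large power of $1/\alpha$.

**Proposition 5.1.** *For each $d\ge3$ there are $2d$ strongly convex quadratics with $\kappa=3$ and the following property. Let $U$ be continuous, vanish on $\mathcal P$, and satisfy $U\ge c\operatorname{dist}(\cdot,\mathcal P)^2$ for some $c>0$. Let $\pi_\alpha\propto e^{-U/\alpha}$. Then the Langevin spectral gap*

$$\inf_\varphi\frac{\alpha\,\mathbb E_{\pi_\alpha}\|\nabla\varphi\|^2}{\operatorname{Var}_{\pi_\alpha}\varphi}$$

*is $O(\alpha^{d/2})$ as $\alpha\to0$.*

On the same problem, MOO-LD converges at exponential rate $\Omega(\alpha)$ by Theorem 3.1.

The next example shows that, for fixed $\kappa$ and $m$, the exponent $O(d\log d)$ in Theorem 3.1 cannot in general be improved by more than the logarithm.

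**Proposition 5.2.** *For each sufficiently large $d$ there are two smooth strongly convex objectives with $\kappa=3/2$ and $D=2$ such that the diffusion (3) has $t_{\rm mix}\ge e^{d/1000}/\alpha$ for all sufficiently small $\alpha$.*

## 6 Conclusion

Under Assumption 1, MOO-LD spreads over the entire Pareto set on the diffusive time scale $D^2/\alpha$, whatever singularities the set has. The price is a constant that is exponential in the dimension in the worst case. We do not know the optimal dependence on $\kappa$ and $m$. Our results do not cover MOO-SVGD or general nonconvex objectives.

## A Proofs

**Normalization.** Replace $f_i(x)$ by $f_i(\sqrt{\alpha/L}\,x)/\alpha$, and multiply time and step size by $L$. This reduces every statement to

$$L=\alpha=1,\qquad\mu=1/\kappa,\qquad0\le\eta\le1,$$

with $D^2$ replaced by $LD^2/\alpha$. We use this normalization throughout Appendix A.

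**The diffusion limit.** The map $g^*$ is continuous, because it is the least-norm point of a continuously varying compact convex set. It has linear growth, because $\|g^*\|\le\|\nabla f_1\|$. For such a drift, (3) has a weak solution that is unique in law [10, §5.3.B]. The interpolated chains (2) converge to it in law on compact time intervals as $\eta\to0$ [17, Theorem 11.2.3]. We therefore prove the lemmas for $0<\eta\le1$, with constants independent of $\eta$, and pass to the limit in the proofs of the theorems.

**Notation.** Let $\mathcal F=\{F_\lambda+c:\lambda\text{ in the simplex},\ c\in\mathbb R\}$, a convex set of functions. For $h\in\mathcal F$, let $p_h$ be its minimizer and $\hat h=h-\min h$. One step of (2) reads

$$z_t=x_t-\eta g^*(x_t),\qquad x_{t+\eta}=z_t+w_t,\qquad w_t\sim N(0,2\eta I).$$

Sums over time run over multiples of $\eta$. For real $t\ge0$, put $K_t=K_{\eta\lfloor t/\eta\rfloor}$ and define the overlap

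$$O_t(x,y)=1-\mathrm{TV}(K_t(x,\cdot),K_t(y,\cdot)).$$

It is nondecreasing in $t$. If $s\in\mathbb T$ and $(X,Y)$ is any coupling of $K_s(x,\cdot)$ and $K_s(y,\cdot)$, convexity of TV gives

$$O_{s+t}(x,y)\ge\mathbb E\,O_t(X,Y). \tag{4}$$

### A.1 Basic estimates

**Lemma A.1.** *The following holds for every $h\in\mathcal F$.*

1. *For all $x$,*
$$\frac{\|x-p_h\|^2}{\kappa^2}\le\frac{2\hat h(x)}{\kappa}\le\|\nabla h(x)\|^2\le2\hat h(x)\le\|x-p_h\|^2. \tag{5}$$
*The set $\mathcal P$ equals $\{p_h:h\in\mathcal F\}$ and is compact. Moreover $\operatorname{dist}(\cdot,\mathcal P)^2\le2\kappa u$ and $2u/\kappa\le G^*\le2u$.*

2. *We have $h(z_t)\le h(x_t)-\eta(1-\eta/2)G^*(x_t)$. The same inequality holds for $u$, and $u(z_t)\le(1-\eta/\kappa)u(x_t)$.*

3. *For $t\in\mathbb T$,*
$$\mathbb E\hat h(x_t)+\sum_{s<t}\mathbb E[h(x_s)-h(z_s)]\le\mathbb E\hat h(x_0)+td, \tag{6}$$
$$\mathbb Eu(x_t)\le e^{-t/\kappa}\,\mathbb Eu(x_0)+\kappa d. \tag{7}$$

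*Proof. Claim 1.* The second inequality in (5) is the PL condition, and the last two follow from smoothness. The first is the usual quadratic growth bound [11]. Indeed, along the gradient flow of $h$, the quantity $\sqrt{2\kappa\hat h}$ decreases at least as fast as arc length increases, and the flow converges to $p_h$.

A Pareto point has $g^*=0$ by (1), so it is some $p_h$. Conversely, a point dominating $p_h$ would be a second minimizer of $h$. By (5), $\|p_h-p_{h'}\|\le\kappa\|\nabla h(p_{h'})\|$. Hence the minimizer depends continuously on the weights, and $\mathcal P$ is compact. Minimizing (5) over $h$ gives the remaining inequalities.

*Claim 2.* Smoothness and (1) give the inequality for $h$. Minimize over $h$ to obtain it for $u$, and then use $G^*\ge2u/\kappa$.

*Claim 3.* Smoothness gives $\mathbb Eh(z+w_t)\le h(z)+\eta d$ for fixed $z$. Summing over time gives (6). Choosing $h$ with $\hat h(z)=u(z)$ gives $\mathbb Eu(z+w_t)\le u(z)+\eta d$, which together with Claim 2 gives (7). ∎

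The next lemma shows that every Pareto point can be approached with a probability that depends only on the ratio of the two length scales.

**Lemma A.2.** *Let $R\ge r\ge r_0:=\kappa\sqrt{8d}$. There is $t\in\mathbb T$ with $t\le2R^2$, depending only on $R,r,\kappa,d,\eta$, such that for every $p\in\mathcal P$ and every initial law with $\mathbb E\|x_0-p\|^2\le R^2$,*

$$\mathbb P(x_t\in B(p,r))\ge\Big(\frac r{2\kappa R}\Big)^{26\kappa d}.$$

*Proof.* Write $p=p_h$. We compare (2) with a controlled chain that has the same initial law:

$$z'_s=y_s-\eta g^*(y_s),\qquad y_{s+\eta}=z'_s-\eta\beta\nabla h(z'_s)+w_s.$$

The gain $\beta\in(0,1]$ is deterministic and constant on each of several stages. By smoothness, Claim 2 of Lemma A.1, and (5),

$$\mathbb E\hat h(y_{s+\eta})\le\mathbb E\hat h(y_s)-\tfrac{\eta\beta}2\mathbb E\|\nabla h(z'_s)\|^2+\eta d,\qquad \mathbb E\hat h(y_{s+\eta})\le\big(1-\tfrac{\eta\beta}\kappa\big)\mathbb E\hat h(y_s)+\eta d. \tag{8}$$

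Suppose a stage begins with $\mathbb E\hat h\le H$, where $H\ge4\kappa d$. Take $\beta=4\kappa d/H$ and a duration $\ell\in\mathbb T$ with $2\kappa/\beta\le\ell\le3\kappa/\beta=3H/(4d)$. By the second bound in (8), the stage ends with

$$\mathbb E\hat h\le e^{-2}H+\kappa d/\beta\le H/2.$$

By the chain rule and the first bound in (8), its contribution to the KL divergence of the controlled path law from the original one is

$$\sum_s\frac{\eta\beta^2}4\,\mathbb E\|\nabla h(z'_s)\|^2\le\frac\beta2(H+\ell d)\le4\kappa d.$$

Let $H_*=r^2/(4\kappa)\ge2\kappa d$, and let $J$ be the least integer with $2^JH_*\ge R^2/2$. Then $J\ge1$ and $2^JH_*\le R^2$. Run the stages $H=2^JH_*,\dots,2H_*$. Their total duration $t$ is at most $2R^2$. At the end, $\mathbb E\|y_t-p\|^2\le2\kappa H_*=r^2/2$, so $y_t\in B(p,r)$ with probability at least $1/2$.

For probability measures $Q,P$ and an event $E$, data processing gives $Q(E)\log(1/P(E))\le\mathrm{KL}(Q\|P)+\log2$. Therefore

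$$\mathbb P(x_t\in B(p,r))\ge\tfrac14e^{-8\kappa dJ}\ge\tfrac14\big(4\kappa R^2/r^2\big)^{-12\kappa d}\ge\Big(\frac r{2\kappa R}\Big)^{26\kappa d}.\qquad∎$$

**Lemma A.3.** *If $p\in\mathcal P$, $R\ge r_0$ and $x,y\in B(p,R)$, then*

$$O_{2R^2+2}(x,y)\ge\tfrac12e^{-40\kappa^2d}(2\kappa R)^{-52\kappa d}.$$

*Proof.* First let $x,y\in B(p,r_0)$, and fix $t\in\mathbb T\cap[1,2]$. Consider the chain with $v_0=x$ and $v_{s+\eta}=v_s+\eta(p-x)/t+w_s$. Its law at time $t$ is $\gamma=N(p,2tI)$. For $s\le t$ it satisfies $\mathbb EG^*(v_s)\le\mathbb E\|v_s-p\|^2\le r_0^2+4d$. Hence

$$\mathrm{KL}(\gamma\|K_t(x,\cdot))\le\frac\eta4\sum_{s<t}\mathbb E\|g^*(v_s)+(p-x)/t\|^2\le2r_0^2+4d\le20\kappa^2d.$$

The same bound holds for $y$. Let $k_x,k_y$ be the two transition densities. Jensen's inequality under $\gamma$ gives $\int\sqrt{k_xk_y}\ge e^{-20\kappa^2d}$. By Cauchy–Schwarz, $(\int\sqrt{k_xk_y})^2\le2\int\min(k_x,k_y)$. Thus $O_t(x,y)\ge\frac12e^{-40\kappa^2d}$.

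For general $x,y\in B(p,R)$, apply Lemma A.2 with $r=r_0$ to two independent chains and use (4). ∎

The bound in Lemma A.3 deteriorates as $R$ grows. The next subsection removes this dependence.

### A.2 Coupling in coordinates built from the objectives

For a map $a:\mathbb R^d\to\mathbb R^k$, let $J_a$ denote its Jacobian.

**Definition.** A *$k$-frame of radius $\sigma>0$ centered at $p$* is a pair $(h,a)$, with $h\in\mathcal F$ and $a\in C^1(\mathbb R^d,\mathbb R^k)$, such that

$$p=p_h,\qquad J_a(p)J_a(p)^\top=I_k,\qquad h+\theta^\top a\in\mathcal F\quad\text{for all }\|\theta\|\le\sigma.$$

Every $p\in\mathcal P$ is the center of a $0$-frame of any radius. When $k=0$, all conditions on $a$ below are empty. We use three elementary facts.

- **(F1)** No $n$-frame exists. Indeed, the rows of $J_a(p)$ are independent and lie in the span of the differences $\nabla f_i(p)-\nabla f_1(p)$, so $k\le\min\{m-1,d\}$.
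- **(F2)** If $h+\theta^\top a\in\mathcal F$ for all $\|\theta\|\le\sigma$, then $J_a$ is $1/\sigma$-Lipschitz in operator norm. This is because $\theta^\top a$ is half the difference of two members of $\mathcal F$.
- **(F3)** If, in addition, all $k$ singular values of $J=J_a(p_h)$ are at least $c>0$, then $(h,(JJ^\top)^{-1/2}a)$ is a $k$-frame of any radius up to $c\sigma$.

Given a frame and $\omega>0$, call a pair $(x,y)$ *$\omega$-matched* if

$$x,y\in B\Big(p,\frac{\sigma}{100\kappa^2}\Big),\qquad\|a(x)-a(y)\|\le\omega,\qquad\|g^*(x)\|\le\omega,\qquad\|g^*(y)\|\le\omega.$$

**Lemma A.4.** *Let $(h,a)$ be a $k$-frame of radius $\sigma$ centered at $p$. Let $x,y\in B(p,\delta)$ with $0<\delta\le\sigma$, and let $t\in\mathbb T$ with $t\ge\delta^2$. There is a coupling of $K_t(x,\cdot)$ and $K_t(y,\cdot)$ that is $\omega$-matched except with probability at most*

$$\frac{2\delta}{\sqrt t}+\frac{10\kappa td}{\sigma\omega}+\frac{6\cdot10^4\kappa^5td}{\sigma^2}+\frac{6\kappa d}{\omega^2}. \tag{9}$$

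*Proof.* Consider the chain started at $x$. Since $u(x)\le\hat h(x)\le t/2$, Lemma A.1 gives, for $s\le t$,

$$\mathbb E\|x_s-p\|^2\le3\kappa td,\qquad\mathbb E\|z_s-p\|^2\le3\kappa td,\qquad\mathbb EG^*(x_t)\le te^{-t/\kappa}+2\kappa d\le3\kappa d. \tag{10}$$

Let $W=\sum_{s<t}w_s$. The error $a(x_t)-a(x)-J_a(p)W$ equals

$$\sum_{s<t}[a(z_s)-a(x_s)]+\sum_{s<t}[a(z_s+w_s)-a(z_s)-J_a(z_s)w_s]+\sum_{s<t}[J_a(z_s)-J_a(p)]w_s.$$

The MGD step does not increase $h+\theta^\top a$ for any $\|\theta\|\le\sigma$. Maximizing over $\theta$ gives the key inequality

$$\sigma\|a(z_s)-a(x_s)\|\le h(x_s)-h(z_s).$$

By (6), the first sum therefore has expected norm at most $\frac32td/\sigma$.

By (F2), each term of the second sum has norm at most $\|w_s\|^2/(2\sigma)$. That sum thus has expected norm at most $td/\sigma$.

The third sum is a martingale. By (F2) and (10), its second moment is at most $2tk\cdot3\kappa td/\sigma^2\le6\kappa(td/\sigma)^2$. Altogether,

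$$\mathbb E\|a(x_t)-a(x)-J_a(p)W\|\le5\kappa td/\sigma. \tag{11}$$

The same estimates hold for the chain started at $y$, whose total noise we call $W'$. The vectors $a(x)+J_a(p)W$ and $a(y)+J_a(p)W'$ are Gaussian with covariance $2tI_k$. By (F2), their means differ by at most $4\delta$. Their total variation distance is therefore at most $4\delta/\sqrt{4\pi t}\le2\delta/\sqrt t$.

Couple these two vectors maximally. Then draw each full noise sequence from its conditional law given the corresponding vector. Each chain has its correct law, so (10) and (11) apply to both. Markov's inequality applied to (11) gives the second term of (9). Applied to (10), it gives the last two terms. ∎

A matched pair is either close together, or it reveals a new coordinate.

**Lemma A.5.** *Let $(x,y)$ be $\omega$-matched for a $k$-frame $(h,a)$ of radius $\sigma$ centered at $p$. Then at least one of the following holds.*

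1. *There is a $k$-frame of radius $\sigma/2$ whose center $p'$ satisfies $x,y\in B(p',40\kappa\omega)$.*
2. *There is a $(k+1)$-frame of some radius $\sigma'\le\sigma$ whose center $p''$ satisfies $x,y\in B(p'',128\kappa^2\sigma')$.*

*Proof. Step 1: recentering.* Put $\ell=\sigma/(100\kappa^2)$. Subtract a constant from $a$ so that $a(x)=0$. For $\|\theta\|\le\sigma$, write $h_\theta=h+\theta^\top a$, let $p_\theta$ be its minimizer, and let $\psi(\theta)=\min h_\theta$. By (5), $p_\theta$ and $\psi$ are continuous in $\theta$.

Let $\theta$ maximize $\psi$. Then

$$\hat h_\theta(x)=h(x)-\psi(\theta)\le\hat h(x)\le\ell^2/2,$$

so $\|\nabla h_\theta(x)\|\le\ell$. Since also $\|\nabla h(x)\|\le\ell$, we get $\|J_a(x)^\top\theta\|\le2\ell$. By (F2), this gives $\|\theta\|\le4\ell\le\sigma/25$, so the maximizer is interior.

For every admissible $\theta'$,

$$\psi(\theta)\ge\psi(\theta')\ge\psi(\theta)+(\theta'-\theta)^\top a(p_{\theta'}).$$

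Letting $\theta'\to\theta$ along each direction shows that $a(p_\theta)=0$.

Set $h'=h_\theta$ and $p'=p_\theta$. By (5), $\|x-p'\|\le\kappa\ell$. Hence $\|p'-p\|\le\sigma/50$, and

$$s:=\max\{\|x-p'\|,\|y-p'\|\}\le3\kappa\ell=\frac{3\sigma}{100\kappa}. \tag{12}$$

We have $h'+\vartheta^\top a\in\mathcal F$ for $\|\vartheta\|\le24\sigma/25$, and the singular values of $J_a(p')$ are at least $49/50$. By (F3), we obtain a $k$-frame $(h',a')$ of radius $\sigma/2$ centered at $p'$, with

$$a'(p')=a'(x)=0,\qquad\|a'(y)\|\le2\omega.$$

If $s\le40\kappa\omega$, the first alternative holds. From now on assume $\omega<s/(40\kappa)$.

*Step 2: a new direction.* Choose $z\in\{x,y\}$ with $\|z-p'\|=s$, and choose $b\in\mathcal F$ with $\nabla b(z)=g^*(z)$. By (5), $\|z-p_b\|\le\kappa\omega$ and $\hat b(z)\le\kappa\omega^2/2$. Therefore

$$b(p')-b(z)\ge\frac{(s-\kappa\omega)^2}{2\kappa}-\frac{\kappa\omega^2}2=\frac{s^2}{2\kappa}-s\omega. \tag{13}$$

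Decompose $\nabla b(p')=J_{a'}(p')^\top\nu+v$, with $v$ orthogonal to the rows of $J_{a'}(p')$. Since $\|\nabla b(p')\|\le s+\omega$, both $\|\nu\|$ and $\|v\|$ are at most $2s$.

Put $\zeta=1/(4\kappa)$ and

$$\phi=(1-\zeta)\,b+\zeta\Big(h'-\frac{1-\zeta}{\zeta}\,\nu^\top a'\Big).$$

By (12), $\|\nu\|/\zeta\le8\kappa s\le\sigma/2$, so $\phi\in\mathcal F$. Also $\nabla\phi(p')=(1-\zeta)v$. Using (5), (13), $|\nu^\top a'(z)|\le4s\omega$ and $h'(z)-h'(p')\le s^2/2$, we find

$$\frac\kappa2\|v\|^2\ge\phi(p')-\phi(z)\ge\frac34\cdot\frac{s^2}{2\kappa}-5s\omega-\frac{s^2}{8\kappa}\ge\frac{s^2}{8\kappa}.$$

Thus $\|v\|\ge s/(2\kappa)$.

*Step 3: the larger frame.* Define

$$a_{k+1}=\frac{b-h'-\nu^\top a'}{\|v\|},\qquad\tilde a=(a',a_{k+1}),\qquad w=\frac{\|v\|}2\le s.$$

Since $\nabla a_{k+1}(p')=v/\|v\|$, the rows of $J_{\tilde a}(p')$ are orthonormal. Let $\|\vartheta\|\le w$ and $0\le r\le w$, and put $\gamma=r/\|v\|\le1/2$. Then

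$$h'+\vartheta^\top a'+ra_{k+1}=\gamma b+(1-\gamma)\Big(h'+\frac{(\vartheta-\gamma\nu)^\top a'}{1-\gamma}\Big)\in\mathcal F, \tag{14}$$

because $\|\vartheta-\gamma\nu\|/(1-\gamma)\le4s\le\sigma/2$. This set of parameters $(\vartheta,r)$ contains a ball of radius $w/2$. By (F2), $J_{\tilde a}$ is $2/w$-Lipschitz.

Let $r_1=w/(8\kappa)$ and $h''=h'+r_1a_{k+1}$, and let $p''$ minimize $h''$. Since $\|\nabla h''(p')\|=r_1$, (5) gives $\|p''-p'\|\le w/8$. Hence all $k+1$ singular values of $J_{\tilde a}(p'')$ are at least $3/4$.

The parameter set in (14) also contains the ball of radius $r_1$ around $(0,r_1)$. By (F3), there is a $(k+1)$-frame centered at $p''$ with radius

$$\sigma':=\frac{s}{64\kappa^2}\le\frac{\|v\|}{32\kappa}=\frac{r_1}2.$$

Finally, $\sigma'\le\sigma$, and both $x$ and $y$ lie within $s+w/8\le2s=128\kappa^2\sigma'$ of $p''$. ∎

We now iterate the last two lemmas. Fix the constants

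$$\varepsilon=(10^7\kappa^5d)^{-3},\qquad R_1=128\kappa^2/\varepsilon^2,\qquad\Lambda=4R_1^2,\qquad q=\tfrac12e^{-40\kappa^2d}(2\kappa R_1)^{-52\kappa d}.$$

By Lemma A.3,

$$O_\Lambda(x,y)\ge q\qquad\text{whenever }x,y\in B(p,R_1)\text{ for some }p\in\mathcal P. \tag{15}$$

**Lemma A.6.** *Let $0\le k\le n$, and let $p$ be the center of a $k$-frame of radius $\sigma$. If $x,y\in B(p,128\kappa^2\sigma)$ and $t\ge(n-k+1)\Lambda(1+\sigma^2)$, then $O_t(x,y)\ge q^{\,n-k+1}$.*

*Proof.* We use downward induction on $k$. The case $k=n$ is vacuous by (F1). Let $k<n$, and assume the lemma for $k+1$ and all radii. If $\sigma<\varepsilon^{-2}$, then (15) gives the claim. So assume $\sigma\ge\varepsilon^{-2}$, and put

$$t'=(n-k)\Lambda(1+\sigma^2),\qquad q'=q^{\,n-k}.$$

*The scales.* For $j\ge0$, let

$$\sigma_j=2^{-j}\sigma,\qquad\varepsilon_j=2^{-j}\varepsilon,\qquad\delta_j=\varepsilon_j\sigma_j,\qquad\omega_j=\frac{\delta_j}{160\kappa}.$$

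Note that $40\kappa\omega_j=\delta_{j+1}$. Let $M$ be the first index with $\delta_M<1/\varepsilon$. For $j<M$, choose $t_j\in\mathbb T$ with

$$\delta_j^2\varepsilon_j^{-2/3}\le t_j\le2\delta_j^2\varepsilon_j^{-2/3}=2\sigma_j^2\varepsilon_j^{4/3}.$$

This is possible because the left side is at least $1$. We have $\sum_{j<M}t_j\le\sigma^2$.

With parameters $(\sigma_j,\delta_j,t_j,\omega_j)$, the bound (9) is at most

$$2\varepsilon_j^{1/3}+3200\,\kappa^2d\,\varepsilon_j^{1/3}+120000\,\kappa^5d\,\varepsilon_j^{4/3}+153600\,\kappa^3d\,\delta_j^{-2},$$

which is at most $\pi_j:=2\cdot10^5\kappa^5d\,(\varepsilon_j^{1/3}+\delta_j^{-2})$. Summing the two geometric series gives

$$\sum_{j<M}\pi_j\le2\cdot10^5\kappa^5d\,(5\varepsilon^{1/3}+2\varepsilon^2)\le\tfrac12.$$

*Descent through the scales.* We claim the following for $0\le j\le M$. If $x',y'$ lie within $\delta_j$ of the center of some $k$-frame of radius $\sigma_j$, then

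$$O_{\,t'+\sum_{j\le i<M}t_i}(x',y')\ge q'\Big(1-\sum_{j\le i<M}\pi_i\Big). \tag{16}$$

For $j=M$, this follows from (15). Suppose it holds for $j+1$, and run the coupling of Lemma A.4 for time $t_j$. With probability at least $1-\pi_j$, the resulting pair is $\omega_j$-matched, and Lemma A.5 applies to it.

In the first alternative of that lemma, the pair satisfies the hypothesis of (16) for $j+1$. In the second, the induction hypothesis for $k+1$ gives it overlap at least $q'$ at time $t'$. In both cases the pair satisfies the conclusion of (16) for $j+1$. Now (4) gives (16) for $j$.

*Entering the first scale.* Run independent chains from $x$ and $y$. Apply Lemma A.2 with $R=128\kappa^2\sigma$ and $r=\delta_0=\varepsilon\sigma\ge r_0$. At a common time at most $2R^2$, both chains lie in $B(p,\delta_0)$ with probability at least

$$\Big(\frac{\varepsilon}{256\kappa^3}\Big)^{52\kappa d}\ge2q.$$

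By (4) and (16) with $j=0$, the overlap is at least $2q\cdot q'/2=qq'$ at time $2R^2+\sigma^2+t'$. Since $2R^2+\sigma^2\le\Lambda\sigma^2$, the lemma follows. ∎

### A.3 Proofs of the theorems

**Proof of Theorem 3.1.** Put $V=u/(\kappa d)$, $\sigma=D+4\kappa\sqrt d$ and $q_*=q^{n+1}$. Choose $T\in\mathbb T$ between $(n+1)\Lambda(1+\sigma^2)$ and twice that number.

By Lemma A.1, $\{V\le8\}\subset B(p,\sigma)$ for any $p\in\mathcal P$. Inequality (7) and Lemma A.6 with $k=0$ give

$$K_TV\le\tfrac14V+1,\qquad O_T(x,y)\ge q_*\quad\text{if }V(x)+V(y)\le8. \tag{17}$$

Both (7) and (17) also hold for $\eta=0$. This is because expectations of nonnegative continuous functions, and the total variation distance, are lower semicontinuous under weak convergence. The rest of the proof covers all $\eta\in[0,1]$.

*Claim 1.* Following [8], put $\theta=q_*/4$ and $S=V(x)+V(y)$, and let

$$\mathsf d(x,y)=\mathbf 1_{x\ne y}\,(1+\theta S).$$

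Let $(X,Y)$ be the maximal coupling of $K_T(x,\cdot)$ and $K_T(y,\cdot)$, where $x\neq y$. If $S\le8$, then

$$\mathbb E\,\mathsf d(X,Y)\le1-q_*+\theta(S/4+2)\le(1-q_*/3)\,\mathsf d(x,y).$$

If $S>8$, then

$$\mathbb E\,\mathsf d(X,Y)\le1+\theta S/2\le\frac{1+q_*}{1+2q_*}\,\mathsf d(x,y)\le(1-q_*/3)\,\mathsf d(x,y).$$

Iterating, for any initial laws $\nu,\nu'$,

$$\mathrm{TV}(\nu K_{jT},\nu'K_{jT})\le(1-q_*/3)^j\big(1+\theta\,\mathbb E_\nu V+\theta\,\mathbb E_{\nu'}V\big). \tag{18}$$

Taking $\nu=\delta_x$ and $\nu'=K_T(x,\cdot)$ shows that $K_{jT}(x,\cdot)$ is Cauchy in total variation. By (18), its limit $\rho^*$ does not depend on $x$. It is therefore the unique $K_T$-invariant law. For $t\in\mathbb T$, the law $\rho^*K_t$ is also $K_T$-invariant, so $\rho^*$ is stationary. By (7), $\mathbb E_{\rho^*}V\le1$.

Apply (18) with $\nu=\rho_s$, $\nu'=\rho^*$ and $j=\lfloor t/T\rfloor$. Using (7) and $q_*\le1/2$, we obtain

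$$\mathrm{TV}(\rho_{s+t},\rho^*)\le\big(2+e^{-s/\kappa}\,\mathbb EV(x_0)\big)\exp\Big(-\frac{q_*t}{3T}\Big).$$

Since $\log\Lambda=O(\log(2\kappa d))$ and $\log(1/q)=O(\kappa^2d\log(2\kappa d))$,

$$3T/q_*\le\exp\!\big(C\kappa^2nd\log(2\kappa d)\big)(1+D^2).$$

Undoing the normalization gives Claim 1.

*Claim 2.* The upper bound follows from Claim 1, because $u=0$ on $\mathcal P$ and $\tau\log8+\eta\le4\tau$.

For the lower bound, assume $D>0$ and take $p,p'\in\mathcal P$ at distance $D$. By (5) and (6), the process started at $p$ satisfies $\mathbb E\|x_t-p\|^2\le2\kappa td$. This bound also passes to $\eta=0$. So $x_t$ lies in the open ball of radius $D/2$ around $p$ with probability at least $1-8\kappa td/D^2$. The same holds for $p'$, and the two balls are disjoint. Hence

$$\mathrm{TV}(K_t(p,\cdot),K_t(p',\cdot))\ge1-16\kappa td/D^2.$$

This exceeds $1/2$ when $t<D^2/(32\kappa d)$, so the two laws cannot both be within $1/4$ of $\rho^*$. ∎

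**Proof of Theorem 3.2.** *Claim 2.* The first bound is (7). For the second, let $\eta>0$, $\beta=1/(4\kappa)$ and $\gamma=2\eta\beta\le1/2$. Given $z$, choose $h$ with $\hat h(z)=u(z)$, and put $v=\nabla h(z)$. Then

$$u(z+w)\le u(z)+v^\top w+\tfrac12\|w\|^2,\qquad\|v\|^2\le2u(z).$$

A Gaussian integral gives

$$\mathbb Ee^{\beta u(z+w_t)}\le(1-\gamma)^{-d/2}\exp\Big(\beta u(z)+\frac{\beta^2\eta\|v\|^2}{1-\gamma}\Big)\le\exp\Big(\gamma d+\frac{\beta u(z)}{1-\gamma}\Big).$$

By Lemma A.1, $u(z_t)\le(1-2\gamma)u(x_t)\le(1-\gamma)^2u(x_t)$. Jensen's inequality then yields

$$\log\mathbb Ee^{\beta u(x_{t+\eta})}\le(1-\gamma)\log\mathbb Ee^{\beta u(x_t)}+\gamma d.$$

Since $\gamma=\eta/(2\kappa)$, iterating proves the bound. It passes to $\eta=0$ by lower semicontinuity.

*Claim 1.* For the exponential moment, start at a Pareto point, let $t\to\infty$ in Claim 2, and use $G^*\le2u$.

For the mean, start (2) at $p_h$. Claims 2 and 3 of Lemma A.1 give

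$$(1-\eta/2)\sum_{s<t}\eta\,\mathbb EG^*(x_s)\le td.$$

By Fatou's lemma, the diffusion satisfies $\int_0^t\mathbb EG^*(x_s)\,ds\le td$. In either case, divide by $t$ and use $\mathbb E_{\rho^*}G^*\le\liminf_{s\to\infty}\mathbb EG^*(x_s)$. ∎

**Proof of Theorem 3.3.** *Claim 1.* After normalization, the condition on $r$ reads $r\ge r_0$. For $p\in\mathcal P$,

$$\mathbb E_{\rho^*}\|x-p\|^2\le2D^2+4\kappa\,\mathbb E_{\rho^*}u\le2D^2+4\kappa^2d\le R^2,\qquad R:=2(D+r).$$

For $\eta>0$, apply Lemma A.2 with initial law $\rho^*$ and use stationarity.

For $\eta=0$, apply the lemma to chains with step sizes tending to zero, all started from the stationary law of the diffusion. The times supplied by the lemma are at most $2R^2$, so they converge along a subsequence. Along it, the laws at those times converge weakly to $\rho^*$. The ball is closed, so the lower bound passes to the limit.

Now return to the original units. For fixed $r>0$, the bound $c(r)$ holds for all small $\alpha$, and so passes to any weak limit as $\alpha\to0$. Thus the support of the limit contains $\mathcal P$. The reverse inclusion follows from $\mathbb E_{\rho^*}u\le\kappa\alpha d$.

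*Claim 2.* At a cost of $\delta$ in probability, we may assume that the outputs are independent draws from $\rho^*$. Take a maximal subset of $\mathcal P$ with pairwise distances greater than $2r$. The balls of radius $r$ around its points are disjoint, so there are at most $1/c(r)$ of them. Each is missed with probability at most $e^{-Nc(r)}$. If none is missed, every Pareto point is within $3r$ of $S$.

Conversely, $\operatorname{dist}(x,\mathcal P)>3r$ implies $u(x)\ge9\mu r^2/2$. By Theorem 3.2, this event has $\rho^*$-probability at most $e^{d-\mu r^2/(\kappa\alpha)}$. A union bound completes the proof. ∎

## B Details of the Examples

In this appendix we use the original units and write $x=(s,z)\in\mathbb R\times\mathbb R^{d-1}$.

### B.1 A pinched Pareto set

**Proof of Proposition 5.1.** Let $\Sigma=\{b\in\mathbb R^{d-1}:b\ge0,\ \sum_jb_j\le\frac12\}$. For each of the $d$ vertices $b$ of $\Sigma$, take the two objectives

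$$\tfrac12\|x\|^2+s\,b^\top z\pm s.$$

Their Hessians have eigenvalues in $[\frac12,\frac32]$. Minimizing their convex combinations gives

$$\mathcal P=\big\{(s,-sb):b\in\Sigma,\ |s|\le(1-\|b\|^2)^{-1}\big\}.$$

This is a double cone whose two halves have equal positive volume and meet only at the origin.

Let $\varphi(x)=\max\{-1,\min\{1,s/\sqrt\alpha\}\}$. By dominated convergence, $\int e^{-U/\alpha}\to\operatorname{vol}(\mathcal P)$ and $\operatorname{Var}_{\pi_\alpha}\varphi\to1$.

The function $\|z\|-|s|/2$ is $\frac32$-Lipschitz and nonpositive on $\mathcal P$. Hence $\operatorname{dist}(x,\mathcal P)\ge\frac23(\|z\|-|s|/2)_+$. Rescaling $x$ by $\sqrt\alpha$ in the integral now gives

$$\alpha\,\mathbb E_{\pi_\alpha}\|\nabla\varphi\|^2=\pi_\alpha(|s|\le\sqrt\alpha)=O(\alpha^{d/2}).\qquad∎$$

### B.2 Why is the constant exponential in the dimension?

**Proof of Proposition 5.2.** Let

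$$a(x)=s+\tfrac1{10}\big(1-e^{-\|z\|^2/2}\big)\sin s,\qquad f_\pm(x)=\tfrac12\|x\|^2\pm a(x).$$

Then $\|\nabla^2a\|\le\frac15$ and $0.9\le\|\nabla a\|\le\sqrt2$. So we can take $\mu=\frac45$ and $L=\frac65$. Since $\nabla a(s,0)=e_1$, the Pareto set is $[-1,1]\times\{0\}$.

Consider the region $E=\{\frac14\le a\le\frac12,\ \|z\|\le\frac12\}$. On $E$ we have $0.23\le s\le0.52$ and $\|x\|\le\|\nabla a\|$. Thus the least-norm point of the line $x+\mathbb R\nabla a$ lies between $\nabla f_-$ and $\nabla f_+$, and $g^*\perp\nabla a$ on $E$. For large $d$, also on $E$,

$$\Delta a=\frac{\sin s}{10}\Big[(d-1-\|z\|^2)e^{-\|z\|^2/2}-\big(1-e^{-\|z\|^2/2}\big)\Big]\ge\frac d{100}.$$

Put $b=d/200$ and $y=b(\frac12-a)_+$, and define the $C^2$ function

$$\Phi=e^y-1-y-y^2/2.$$

Let $\mathcal L=\alpha\Delta-\langle g^*,\nabla\rangle$ be the generator of (3). We have $\mathcal L\Phi=0$ where $a\ge\frac12$. On $E$,

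$$\mathcal L\Phi\le\alpha\big[-2b^2(e^y-1-y)+2b^2(e^y-1)\big]=2\alpha b^2y\le\alpha b^3/2.$$

On the rest of $\{a\ge\frac14\}$ we have $\|z\|>\frac12$, and hence $u\ge\frac1{10}$. There, for $\alpha\le1$,

$$\mathcal L\Phi\le C_d(1+\|g^*\|)\le C'_d\,u^2,$$

with constants depending only on $d$.

Start the diffusion at $e_1\in\mathcal P$, where $\Phi=u=0$. The exponential bound in Theorem 3.2 gives $\sup_t\mathbb Eu(x_t)^2\le C''_d\alpha^2$. Let $\zeta$ be the first time at which $a(x_t)=\frac14$. For sufficiently small $\alpha$, Dynkin's formula yields $\mathbb E\Phi(x_{t\wedge\zeta})\le\alpha b^3t$.

For large $d$ we have $\Phi\ge\frac12e^{b/4}$ on $\{a=\frac14\}$. Therefore

$$\mathbb P(a(x_t)\le0)\le\mathbb P(\zeta\le t)\le2b^3e^{-d/800}\,\alpha t.$$

For large $d$, this is at most $\frac18$ whenever $t\le e^{d/1000}/\alpha$.

The reflection $s\mapsto-s$ changes the sign of $a$ and exchanges $f_+$ and $f_-$. So the diffusion started at $-e_1$ has $\mathbb P(a(x_t)\ge0)\le\frac18$ at the same times. The two laws are at total variation distance at least $\frac34$, which gives $t_{\rm mix}\ge e^{d/1000}/\alpha$. ∎
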